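\documentclass[onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Much Cluster Separation Survives Cluster-Adaptive Feature Extraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster-Adaptive Feature Extraction (CAFE) multiplies each cluster by its Minkowski weighted $k$-means ($mwk$-means) feature weights before applying a method such as PCA. We determine how much of the Mahalanobis separation $\Delta$ of two equally sized clusters survives in $r$ principal components. For normalised, weakly correlated features and Minkowski exponent $p$, the worst case is, up to constants,
\[
\min\bigl\{\Delta,\; r^{1/p}\Delta^{1-1/p},\; \Delta\rho^{-1/(p-1)}\bigr\},
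\]
where $\rho$ bounds the ratio of a feature's variances in the two clusters. It is exactly zero once $\rho$ exceeds a constant times $\Delta^{p-1}$, even when the true clustering is the unique optimum of $mwk$-means. We then optimise over all rescaling rules. If the within-cluster covariance can be diagonally scaled to condition number $\kappa$, the best guarantee has a threshold at $\Delta=\kappa-1$. Below it, with $m$ features, the best guarantee is exactly $r\Delta/(r+\kappa(m-r))$, which merely selecting $r$ features already achieves. Above it, we give a closed formula that is exact for $r=1$ and asymptotically exact for $r=o(m)$.
\end{abstract}

\section{Introduction}
Clustering is often preceded by feature extraction, which replaces the original features by a few derived ones. Principal Component Analysis (PCA) is the usual choice. Since PCA ranks directions by variance, its output depends on how the features are scaled, and it can discard the direction that separates the clusters \cite{chang}.

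De Amorim and Makarenkov \cite{cafe} recently proposed to learn the scaling from a preliminary clustering. Their method, Cluster-Adaptive Feature Extraction (CAFE), multiplies each cluster by the feature weights found by Minkowski weighted $k$-means ($mwk$-means) \cite{mwk}. They prove that this reverses the order of the dispersions in each cluster, and they bound the dispersion left in a noisy feature. From this they argue that the leading components will follow the informative features, and they report improved clustering on data with cluster-specific noise.

Those theorems concern dispersions inside a cluster. They do not say how far apart the clusters are after extraction, which leaves two questions. What is the strongest guarantee on separation that holds for CAFE? How much could it be improved by choosing other weights?

This paper addresses both questions for PCA and two clusters of equal size. We give every method the true clustering from which to compute its weights, so the losses we find cannot be removed by a better preliminary clustering.

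Our contributions are: (i) a guarantee on the separation retained by CAFE, to our knowledge the first (Theorem~\ref{thm:guarantee}); (ii) examples that match it up to constants, simultaneously in the separation, dimension, number of components and noise ratio (Theorem~\ref{thm:tight}); (iii) a data set of 32 points that both $mwk$-means and PCA followed by $k$-means cluster perfectly, but on which CAFE leads to a clustering independent of the truth (Proposition~\ref{prop:small}); and (iv) the best guarantee available to any rescaling rule, exactly below a threshold and within a factor $(m-1)/(m-r)$ above it (Theorem~\ref{thm:optimal}).

\section{Related work}

\subsection{Minkowski weighted $k$-means and CAFE}
Let $X$ have $m$ features, and fix $p>1$. Throughout, $q=p/(p-1)$ and $\gamma=q-1=1/(p-1)$. The $mwk$-means objective \cite{mwk} is
\begin{equation}\label{eq:mwk}
W_p=\sum_{l=1}^k\sum_{v=1}^m w_{lv}^pD_{lv},\qquad D_{lv}=\sum_{x\in S_l}|x_v-z_{lv}|^p .
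\end{equation}
It is minimised over clusterings $S=\{S_1,\dots,S_k\}$, centroids $z_l$, and weights $w_{lv}\ge0$ with $\sum_v w_{lv}=1$. When the dispersions are positive, the optimal weights are
\begin{equation}\label{eq:weights}
w_{lv}=D_{lv}^{-\gamma}\Big/\sum_u D_{lu}^{-\gamma}.
\end{equation}
The algorithm starts with uniform weights and $k$ random data points as centroids. It then updates the clusters, centroids and weights in turn.

These weights were used as rescaling factors in \cite{hennig,rescale}. CAFE \cite{cafe} keeps the best of 50 runs for each $p\in\{1.1,1.5,2,3\}$ and selects one of the four solutions. It forms $\tilde X$ by setting $\tilde x_v=w_{lv}x_v$ for $x\in S_l$, and extracts $r$ features from $\tilde X$. In the experiments of \cite{cafe}, each feature is first centred and divided by its range, $r=\lfloor m/2\rfloor$, and $k$-means is run on the output.

\subsection{Principal components and cluster separation}
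Chang \cite{chang} expressed the Mahalanobis distance between two groups through the principal components, and showed that the leading ones need not carry it. A recent example of this kind appears in \cite{jha}. PCA preserves the means of a spherical mixture \cite{vw}. For general mixtures it needs the distance between the means to dominate the largest within-cluster standard deviation \cite{ksv,am}. The standard hard case is a pair of ``parallel pancakes'', which Brubaker and Vempala \cite{bv} separate using a full affine transformation and a reweighting of the points.

These negative results fix the scale of the features. Those in Section~\ref{sec:optimal} hold for every choice of scales on a single data set. They also give the exact threshold and constants, where \cite{ksv,am} give orders of magnitude.

Raymaekers and Zamar \cite{rz} recommend scaling by pooled within-cluster standard deviations, on empirical grounds. Bickel and Levina \cite{bl} used the Kantorovich inequality to show that the supervised discriminant which ignores correlations keeps a fraction $4\kappa/(\kappa+1)^2$ of the separation, where $\kappa$ is the condition number of the correlation matrix. Our Proposition~\ref{prop:first} adapts the classical proof of that inequality to the first principal component, and has their constant as a limit.

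\section{Theoretical analysis}
We first define retained separation and record two facts about it. We then prove a guarantee for CAFE and show that it cannot be improved.

\subsection{Retained Separation}
Unless stated otherwise, a data set consists of two clusters $S_1,S_2$ of equal size, with positive definite covariance matrices $\Sigma_1,\Sigma_2$. Let $\mu$ be half the difference of their means, and let $\Sigma=(\Sigma_1+\Sigma_2)/2$. The covariance matrix of the whole data set is $T=\Sigma+\mu\mu^\top$.

\begin{dfn}
The \emph{separation} of $X$ is
\[
\Delta(X)=\max_{u\ne0}\frac{(u^\top\mu)^2}{u^\top\Sigma u}=\mu^\top\Sigma^{-1}\mu .
\]
The \emph{retained separation} $\Delta_r(X)$ is the same maximum over the span of $r$ leading eigenvectors of $T$. If tied eigenvalues allow several spans, we take the smallest value. If $X$ has at most $r$ features, then $\Delta_r(X)=\Delta(X)$.
\end{dfn}

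Thus $\Delta$ is a quarter of the squared Mahalanobis distance between the means. For Gaussian clusters with a common covariance, the Bayes error is $\Phi(-\sqrt\Delta)$.

The input $X$ is always centred. With $\Omega_l=\diag(w_{l1},\dots,w_{lm})$, the rescaled data then have
\begin{equation}\label{eq:rescaled}
\tilde\mu=\tfrac12(\Omega_1+\Omega_2)\mu,\qquad
\tilde\Sigma=\tfrac12(\Omega_1\Sigma_1\Omega_1+\Omega_2\Sigma_2\Omega_2).
\end{equation}
Multiplying all weights by one positive number does not change $\Delta_r(\tilde X)$.

Part (a) of the next lemma is essentially Chang's formula \cite{chang}. Part (b) uses the comparison of principal component regression with ridge regression due to Dhillon et al.\ \cite{dhillon}.

\begin{lemma}\label{lem:basic}
Let $T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $u_j$. Put $b_j=(u_j^\top\mu)^2/\lambda_j$. Then:
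\begin{enumerate}
\item[(a)] $1/(1+\Delta_r)=1-\sum_{j\le r}b_j$;
\item[(b)] if $r<m$ and $t\ge\lambda_{r+1}$, then $1+\Delta_r\ge\frac12\bigl(1+\mu^\top(\Sigma+tI)^{-1}\mu\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For positive definite $A$, the Sherman--Morrison formula gives
\[
1-v^\top(A+vv^\top)^{-1}v=1/(1+v^\top A^{-1}v).
\]
Taking $U=(u_1,\dots,u_r)$, $A=U^\top\Sigma U$ and $v=U^\top\mu$ proves (a). In particular, $\sum_{j\le m}b_j<1$. Taking $A=\Sigma+tI$ and $v=\mu$ gives
\[
\frac1{1+\mu^\top(\Sigma+tI)^{-1}\mu}
=\Bigl(1-\sum_{j\le m}b_j\Bigr)+\sum_{j\le m}\frac{t\,b_j}{\lambda_j+t}
\ge\frac12\Bigl(1-\sum_{j\le r}b_j\Bigr),
\]
because $t/(\lambda_j+t)\ge\frac12$ for $j>r$. This proves (b).
\end{proof}

The second lemma describes how one group of features can hide another from PCA.

\begin{lemma}\label{lem:blocks}
Suppose $\Sigma=\diag(a_1I,a_0I)$ with $a_1>a_0$, and the first block has at least $r$ features. Write $\mu=(\mu^{(1)},\mu^{(0)})$, and suppose both parts are nonzero. Then
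\[
\Delta_r\le\frac{\bigl(\|\mu^{(1)}\|^2+\|\mu^{(0)}\|^2\bigr)^2}{a_1\|\mu^{(1)}\|^2}.
\]
\end{lemma}
\begin{proof}
Vectors in block $i$ orthogonal to $\mu^{(i)}$ are eigenvectors of $T$ with eigenvalue $a_i$. On the remaining plane, the characteristic polynomial takes the value $\|\mu^{(1)}\|^2(a_0-a_1)<0$ at $a_1$. So this plane has one eigenvalue $\lambda>a_1$ and one below $a_1$. Hence $u_2,\dots,u_r$ are orthogonal to $\mu$, and $\Delta_r=\Delta_1$ by Lemma~\ref{lem:basic}(a).

The leading eigenvector is proportional to $(\lambda I-\Sigma)^{-1}\mu$, and thus to $u=(\mu^{(1)},s\mu^{(0)})$ with $s=(\lambda-a_1)/(\lambda-a_0)\in(0,1)$. The claim follows from $0<u^\top\mu\le\|\mu\|^2$ and $u^\top\Sigma u\ge a_1\|\mu^{(1)}\|^2$.
\end{proof}

The bound does not involve $a_0$. The second block may therefore separate the clusters arbitrarily well without this showing in the extracted features.

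\subsection{A Guarantee for CAFE}
In this section, we consider normalised data whose features are weakly correlated within each cluster. Let $\sigma_{lv}^2$ be the variance of feature $v$ in $S_l$, and let $D_{lv}$ be its dispersion about the optimal centroid.

\begin{dfn}
A centred data set is \emph{$B$-regular} if:
\begin{enumerate}
\item[(R1)] $T_{uu}\le B\,T_{vv}$ for all features $u,v$;
\item[(R2)] $B^{-1}\sigma_{lv}^2\le(D_{lv}/|S_l|)^{2/p}\le B\sigma_{lv}^2$ for all $l,v$;
\item[(R3)] the correlation matrix of each cluster has its eigenvalues in $[B^{-1},B]$.
\end{enumerate}
Its \emph{noise ratio} is $\rho(X)=\max_{v,l,l'}\sigma_{lv}^2/\sigma_{l'v}^2$.
\end{dfn}

Condition (R1) says that normalisation has made the total variances comparable. Condition (R2) is automatic for $p=2$. The noise ratio measures the effect of adding noise to a feature in one cluster only, as is done in \cite{cafe}.

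For parameters $\Delta>0$, $\rho\ge1$, $m$ and $r$, put $h=1+\Delta/m$ and $Q=\Delta h^\gamma$, and define
\begin{equation}\label{eq:psi}
\Psi=\min\Bigl\{\Delta,\ r^{1/p}Q^{1/q},\ \frac{Q}{\rho^\gamma}\Bigr\}
=\Delta\min\Bigl\{1,\ \Bigl(\frac r\Delta+\frac rm\Bigr)^{\frac1p},\ \Bigl(\frac{1+\Delta/m}{\rho}\Bigr)^{\frac1{p-1}}\Bigr\}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $p$ and $B$.

\begin{theorem}\label{thm:guarantee}
Let $X$ be $B$-regular with at most $m$ features, $\Delta(X)\ge\Delta$ and $\rho(X)\le\rho$. Rescale it by the weights \eqref{eq:weights} of its true clustering. Then $1+\Delta_r(\tilde X)\gtrsim\Psi$.
\end{theorem}
\begin{proof}
Since $\Psi$ is non-decreasing in $\Delta$ and non-increasing in $m$, we may assume that $X$ has $m$ features and $\Delta(X)=\Delta$. By (R1), we may multiply $X$ by a scalar so that $B^{-1}\le T_{vv}\le1$. By \eqref{eq:weights} and (R2), $w_{lv}\asymp c_l\sigma_{lv}^{-q}$ for some $c_1,c_2>0$. Scale all weights so that $\max_l c_l=1$.

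Put $\delta_v=\mu_v^2/\Sigma_{vv}$ and $a_v=\tilde\Sigma_{vv}$. By (R3), $\sum_v\delta_v\ge\Delta/B$ and $\tilde\Sigma\preceq B\diag(a_v)$. By \eqref{eq:rescaled},
\[
a_v\asymp\max_l c_l^2\sigma_{lv}^{-2\gamma},\qquad
\tilde\mu_v^2\asymp\mu_v^2\max_l c_l^2\sigma_{lv}^{-2q}.
\]
Note that $\sigma_{lv}^2\le2\Sigma_{vv}$ and $\Sigma_{vv}(1+\delta_v)=T_{vv}\le1$. Choosing $l$ with $c_l=1$ gives
\begin{equation}\label{eq:signal}
\tilde\mu_v^2\gtrsim\delta_v\Sigma_{vv}^{-\gamma}\ge\delta_v(1+\delta_v)^\gamma .
\end{equation}
Choosing instead the $l$ that attains the maximum for $a_v$ gives
\begin{equation}\label{eq:ratio}
\frac{\tilde\mu_v^2}{a_v}\gtrsim\frac{\mu_v^2}{\sigma_{lv}^2}\ge\frac{\delta_v}2
\end{equation}
and, for the same $l$,
\begin{equation}\label{eq:variance}
a_v^{p-1}\lesssim\frac1{\sigma_{lv}^2}\le B\,\frac{\Sigma_{vv}+\mu_v^2}{\sigma_{lv}^2}\lesssim\rho+\frac{\tilde\mu_v^2}{a_v}.
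\end{equation}

If $r\ge m$, then $\Delta_r(\tilde X)\gtrsim\sum_v\tilde\mu_v^2/a_v\gtrsim\Delta$ by \eqref{eq:ratio}. Otherwise, let $H$ index the $r$ largest $a_v$, and let $a=\min_{v\in H}a_v$. Interlacing gives $\lambda_{r+1}(\tilde T)\le\lambda_r(\tilde\Sigma)\le Ba$. Lemma~\ref{lem:basic}(b) with $t=Ba$ yields
\[
1+\Delta_r(\tilde X)\gtrsim G:=\sum_{v\in H}\frac{\tilde\mu_v^2}{a_v}+\frac1a\sum_{v\notin H}\tilde\mu_v^2 .
\]
If $H$ carries at least half of $\sum_v\delta_v$, then $G\gtrsim\Delta$ by \eqref{eq:ratio}. If not, \eqref{eq:signal} and Jensen's inequality for the convex function $x(1+x)^\gamma$ give $\sum_{v\notin H}\tilde\mu_v^2\gtrsim Q$.

In that case, use \eqref{eq:variance} to choose a constant $C$ with $a^{p-1}\le C(\rho+\tilde\mu_v^2/a_v)$ for all $v\in H$. If $a^{p-1}\le2C\rho$, then $G\gtrsim Q/\rho^\gamma$. Otherwise $\tilde\mu_v^2/a_v\ge a^{p-1}/(2C)$ for all $v\in H$, and
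\[
G\gtrsim ra^{p-1}+Q/a\ge(ra^{p-1})^{1/p}(Q/a)^{1/q}=r^{1/p}Q^{1/q}.\qedhere
\]
\end{proof}

PCA alone has no such guarantee. Let $y=\pm1$ be the cluster label and let the $\xi_v$ be independent uniform signs. Take $r$ features $\theta y+(1-\theta)\xi_v$ with $\theta=1/(2\sqrt r)$, and one feature $(1-\varepsilon)y+\varepsilon\xi_0$. These data have equal ranges, are $2$-regular, and have $\rho=1$. As $\varepsilon\to0$, their separation tends to infinity, while Lemma~\ref{lem:blocks} gives $\Delta_r(X)\le25$. Theorem~\ref{thm:guarantee} thus confirms that CAFE can improve on PCA by an unbounded factor.

\subsection{Tightness of the Guarantee}
In this section, we show that each term of \eqref{eq:psi} is necessary. We use data on which $mwk$-means itself makes no error.

\begin{dfn}
A \emph{cube data set} with $d$ features has one point for each $(y,\xi)\in\{\pm1\}\times\{\pm1\}^d$, with $y=1$ on $S_1$ and $y=-1$ on $S_2$. It is assembled from:
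\begin{itemize}
\item \emph{clean features} $x_v=(1-\varepsilon)y+\varepsilon\xi_v$;
\item \emph{corrupted pairs}, consisting of two features $x_v=\theta y+s\xi_v$. The first has $s=\varepsilon$ on $S_1$ and $s=1$ on $S_2$, and the second has these roles exchanged.
\end{itemize}
Each clean feature or pair has its own \emph{spread} $\varepsilon\in(0,\frac1{40}]$, and each pair has an \emph{offset} $\theta\in[0,\frac18]$.
\end{dfn}

Every feature has mean $0$ and range $2$, so the normalisation of \cite{cafe} only halves the data. Also, $T_{vv}\in[\frac12,1]$, $D_{lv}=|S_l|\sigma_{lv}^p$, and both $\Sigma_l$ are diagonal. Cube data sets are therefore $2$-regular. The two clusters have the same multiset of variances, so up to one common factor we may take
\begin{equation}\label{eq:cubeweights}
w_{lv}=\sigma_{lv}^{-q}.
\end{equation}

\begin{lemma}\label{lem:optimum}
For a cube data set, $k=2$ and every $p>1$, the true clustering is the unique minimiser of \eqref{eq:mwk}. At the optimum, each point is strictly closer to its own centroid than to the other.
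\end{lemma}
\begin{proof}
Let $N=|S_l|$ and $A=d^{1-p}$. Every admissible weight vector has $\sum_v w_v^p\ge A$. In every feature, points from different true clusters differ by at least $\frac12$.

Each $S_l$ has $\sigma_{lv}\le\frac1{40}$ in at least $d/2$ features. Uniform weights on those features show that the optimum is at most $2N(d/2)^{1-p}40^{-p}=NA\,20^{-p}$.

Consider an optimal solution with clusters $R_1,R_2$, centroids $z_l$, weights $w_{lv}$ and dispersions $D_{lv}$. Suppose some $R_l$ has at least $N/4$ points from each true cluster. Pairing them gives $D_{lv}\ge(N/2)4^{-p}$ for every $v$. The cost is then at least $(NA/2)4^{-p}>NA\,20^{-p}$, a contradiction. After relabelling, $R_l$ therefore misses fewer than $N/4$ points of $S_l$, for $l=1,2$.

Let $x\in S_l$. Half of $S_l$ shares the value $x_v$, so more than $N/4$ points of $R_l$ do. Thus $|x_v-z_{lv}|^p\le4D_{lv}/N$. In the seminorm $\|u\|_l=(\sum_v w_{lv}^p|u_v|^p)^{1/p}$, this gives
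\[
\|x-z_l\|_l\le(4A\,20^{-p})^{1/p}\le\tfrac15A^{1/p}.
\]
For $x'$ in the other true cluster,
\[
\|x'-z_l\|_l\ge\|x'-x\|_l-\|x-z_l\|_l\ge\tfrac3{10}A^{1/p}.
\]
Each point of $S_l$ is therefore strictly closer to $z_l$ than to the other centroid, and optimality forces $R_l=S_l$.
\end{proof}

\begin{theorem}\label{thm:tight}
For each $p>1$ there is a constant $C$ with the following property. For all $\Delta\ge1$, $\rho\ge1$, $m\ge4$ and $1\le r\le m/2$, some cube data set $X$ with at most $m$ features has
\[
\Delta(X)\ge\Delta,\qquad\rho(X)\le\rho,\qquad\Delta_r(\tilde X)\le C\,\Psi .
\]
If $\Psi\le1/C$, it can be chosen with $\Delta_r(\tilde X)=0$.
\end{theorem}
\begin{proof}
Let $M=\min\{\lfloor m/4\rfloor,\lfloor\Delta\rfloor\}$, so that $\Delta/8\le Mh\le2\Delta$. Each example contains a block of $M$ clean features of spread $\varepsilon_0=h^{-1/2}/40$. This block has separation $M(1-\varepsilon_0)^2/\varepsilon_0^2$, which is at least $\Delta$ and is $\lesssim\Delta$. Adding features cannot decrease the separation. After rescaling by \eqref{eq:cubeweights}, the block has, in the notation of Lemma~\ref{lem:blocks},
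\[
a_0=\varepsilon_0^{-2\gamma}\asymp h^\gamma,\qquad
\|\tilde\mu^{(0)}\|^2=M(1-\varepsilon_0)^2\varepsilon_0^{-2q}\asymp Q .
\]

\emph{First term.} This block alone has $\rho(X)=1$ and $\Delta_r(\tilde X)\le\Delta(\tilde X)=\Delta(X)\lesssim\Delta$.

\emph{Second term.} We have $r^{1/p}Q^{1/q}\asymp\Delta(r/M)^{1/p}$, so the first example suffices if $r\ge M$. If $r<M$, add $r$ clean features of spread $\varepsilon_1=\varepsilon_0(r/M)^{1/(2q)}$. Then $\rho(X)=1$, and the new block has
\[
a_1=a_0(M/r)^{1/p}>a_0,\qquad
\|\tilde\mu^{(1)}\|^2=M(1-\varepsilon_1)^2\varepsilon_0^{-2q}\asymp Q .
\]
Lemma~\ref{lem:blocks} gives $\Delta_r(\tilde X)\lesssim Q/a_1\asymp\Delta(r/M)^{1/p}$.

\emph{Third term.} Fix a small $\eta=\eta(p)>0$. The previous examples give $\Delta_r(\tilde X)\lesssim\Psi$ unless
\[
Q/\rho^\gamma\le\eta\min\{\Delta,\ r^{1/p}Q^{1/q}\}.
\]
So assume this inequality, which says that $h^\gamma\le\eta\rho^\gamma$ and $Q\le\eta^pr\rho^q$. To the first example add $\lceil r/2\rceil$ corrupted pairs of spread $\rho^{-1/2}$ and offset $\theta=(Q/(r\rho^q))^{1/2}$. Both values are admissible for small $\eta$. There are at most $M+r+1\le m$ features, and $\rho(X)=\rho$. The new block has
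\[
a_1=\frac{\rho^\gamma+1}2,\qquad
\|\tilde\mu^{(1)}\|^2=2\lceil r/2\rceil\,\theta^2\Bigl(\frac{\rho^{q/2}+1}2\Bigr)^2\asymp Q .
\]
For small $\eta$ we have $a_1>a_0$, and Lemma~\ref{lem:blocks} gives $\Delta_r(\tilde X)\lesssim Q/\rho^\gamma$.

Finally, the first two terms of $\Psi$ are at least $1$, so $\Psi\le\eta$ puts us in the third case. Take $\theta=0$ there. Then $\tilde T$ is block diagonal, and its clean block has largest eigenvalue $a_0+\|\tilde\mu^{(0)}\|^2\lesssim Q$. This is below $a_1$ once $\Psi=Q/\rho^\gamma$ is small enough. The $r$ leading eigenvectors then lie in the corrupted block and are orthogonal to $\tilde\mu$.
\end{proof}

For $B\ge2$ and these parameter ranges, Theorems~\ref{thm:guarantee} and~\ref{thm:tight} show that the worst value of $1+\Delta_r(\tilde X)$ has order $1+\Psi$. Taking $m\ge\Delta$ gives the formula in the abstract.

The second term of $\Psi$ is the price of reversing the dispersions instead of equalising them. It arises even when every feature is informative. For fixed $r$, it reduces $\Delta$ to order $\sqrt\Delta$ at $p=2$, and to order $\Delta^{1/11}$ at $p=1.1$. Choosing $r=\lfloor m/2\rfloor$ removes this loss, up to a constant.

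That choice does not remove the third term. When noise is added to a feature in one cluster, normalisation compresses that feature in the other cluster. It then receives a large weight there, whether or not it separates the means.

The restriction to two clusters is also necessary for a guarantee on each pair of clusters. Let $t>1$. Take three clusters in the plane, each formed by the corners of an axis-parallel rectangle, with centres $(1,t)$, $(t,1)$ and $-(1+t)(1,1)$. Give them half-widths $(\varepsilon t^{-1/q},\varepsilon)$, $(\varepsilon,\varepsilon t^{-1/q})$ and $(\varepsilon,\varepsilon)$. The first two have weights $(t,1)/(1+t)$ and $(1,t)/(1+t)$, so both centres move to $(t,t)/(1+t)$. This happens with the noise ratio arbitrarily close to $1$ and, as $\varepsilon\to0$, with arbitrarily large separation.

\subsection{Illustration on a Small Data Set}
We now follow the whole procedure of \cite{cafe} on one example. Let $X$ be the cube data set with two clean features of spread $\varepsilon=\frac1{40}$, and one corrupted pair of spread $\varepsilon^3/4$ and offset $0$. It has $32$ points and four features. Take $k=r=2$.

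\begin{proposition}\label{prop:small}
For every $p\in(1,3]$:
\begin{enumerate}
\item[(a)] $mwk$-means returns the true clustering whenever its two initial centroids come from different clusters;
\item[(b)] the true clustering is the unique $k$-means optimum on the two leading components of $X$;
\item[(c)] in every $k$-means optimum on the two leading components of $\tilde X$, each cluster has equally many points from $S_1$ and $S_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The sum $\sum_v|x_v-z_v|^p$ is at most $2^p+3(2\varepsilon)^p$ if $x$ and $z$ lie in the same cluster. Otherwise it is at least $2\cdot1.9^p$, which is larger for $p\le3$. So the first assignment is correct, and Lemma~\ref{lem:optimum} shows that it never changes.

For (b) and (c), let $\E$ denote the average over the data. Let $\phi$ be the indicator of one part of a $2$-clustering, centred and scaled to unit variance. Minimising the $k$-means objective is equivalent to maximising $V=\sum_x(\E\phi x)^2$, where the sum is over the extracted features.

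(b) The first component is $\beta y+\varepsilon\zeta$, where $\beta=\sqrt2(1-\varepsilon)$ and $\zeta=(\xi_1+\xi_2)/\sqrt2$. The second has variance below $0.51$ and is uncorrelated with $y$ and $\zeta$. The true clustering has $V=\beta^2$. Any other has a part containing both labels, so the within-cluster variance of $y$ is $e=1-(\E\phi y)^2\ge\frac2{32}$. Bessel's inequality and $\sqrt e\le4e$ give
\[
V\le(\beta\sqrt{1-e}+\varepsilon\sqrt e)^2+0.51e\le\beta^2-e(\beta^2-8\beta\varepsilon-\varepsilon^2-0.51)<\beta^2 .
\]

(c) Under \eqref{eq:cubeweights}, the corrupted features $\tilde x_3,\tilde x_4$ equal $\pm A$ in one cluster and $\pm1$ in the other, where $A=(\varepsilon^3/4)^{-\gamma}\ge2\varepsilon^{-q}\ge80$. Each has variance $(A^2+1)/2>2\varepsilon^{-2q}$, while the clean block has largest eigenvalue below $2\varepsilon^{-2q}$. So PCA returns $\tilde x_3,\tilde x_4$, up to rotation. They are uncorrelated with each other and with $y$, whence
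\[
V\le\tfrac12(A^2+1)\bigl(1-(\E\phi y)^2\bigr).
\]
Splitting by the sign of $\tilde x_3+\tilde x_4$ gives $V=A^2/2$, so an optimum has $|\E\phi y|<1/A$. If a part has $n_l$ points from $S_l$, then $|\E\phi y|\ge|n_1-n_2|/16$. Hence $n_1=n_2$.
\end{proof}

With probability at least $1-4\cdot2^{-50}$, the preliminary stage of CAFE finds the true clustering for all four exponents. Whichever exponent it selects, the optimal final clustering is then independent of the true labels.

\section{Optimal Cluster-Adaptive Rescaling}\label{sec:optimal}
In this section, we drop the regularity conditions and ask what any choice of weights can guarantee.

\begin{dfn}
A \emph{rescaling rule} takes a data set with its true clustering, and gives each cluster a non-negative weight vector $w(S_l,X)$. It must ignore the order of the points and the names of the clusters, and satisfy $w(-S_l,-X)=w(S_l,X)$. Features with zero weight in both clusters are deleted.
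\end{dfn}

This includes CAFE for every $p$, and every other rule computed from the dispersions. A rule may also use the centroids and the full covariance matrices.

\begin{dfn}
Let $\mathcal C(\Delta,\kappa,m)$ consist of the centred data sets with $m$ features and separation $\Delta$ such that $I\preceq\Omega\Sigma\Omega\preceq\kappa I$ for some positive diagonal $\Omega$. The \emph{optimal guarantee} is
\[
F=\sup_{\text{rules}}\ \inf_{X\in\mathcal C(\Delta,\kappa,m)}\Delta_r(\tilde X).
\]
\end{dfn}

Write $L=1+\Delta$. For $L>\kappa>1$, put
\[
P=\frac{2}{(\kappa+1)^2}\Bigl(\kappa(L+1)+\sqrt{\kappa(L-\kappa)(\kappa L-1)}\Bigr).
\]
Then $\lambda_+=(\kappa+1)P/2$ is the larger root of
\begin{equation}\label{eq:quadratic}
\lambda^2-\frac{2\kappa(L+1)}{\kappa+1}\lambda+\kappa L .
\end{equation}
At $\lambda=\kappa$ this polynomial equals $-\kappa(\kappa-1)(L-\kappa)/(\kappa+1)<0$, so its smaller root satisfies $0<\lambda_-<\kappa$. We begin with a sharp inequality for a single component.

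\begin{proposition}\label{prop:first}
If $I\preceq\Sigma\preceq\kappa I$ and $L=1+\Delta(X)>\kappa>1$, then $1+\Delta_1(X)\ge P$. Equality holds for
\begin{equation}\label{eq:extremal}
\Sigma=\diag(\kappa,1),\qquad
\mu=\Bigl(\sqrt{\tfrac{\kappa(L-\kappa)}{\kappa+1}},\ \sqrt{\tfrac{\kappa L-1}{\kappa+1}}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Let $\lambda$ be the largest eigenvalue of $T$. The vector $g=\Sigma^{-1}\mu$ has $g^\top Tg=\Delta L$ and $\|g\|^2\le\Delta$, so $\lambda\ge L>\kappa$. The leading eigenvector can therefore be taken as $u=(\lambda I-\Sigma)^{-1}\mu$, with $u^\top\mu=1$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $a_i$. Put $\delta_i=\mu_i^2/a_i$ and $x_i=a_i/(\lambda-a_i)$. Then
\[
\sum_i\delta_i=\Delta,\qquad\sum_i\delta_ix_i=1,\qquad\sum_i\delta_ix_i^2=u^\top\Sigma u=\frac1{\Delta_1}.
\]
Each $x_i$ lies between $x_-=1/(\lambda-1)$ and $x_+=\kappa/(\lambda-\kappa)$. Expanding the inequality $\sum_i\delta_i(x_i-x_-)(x_+-x_i)\ge0$ gives
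\[
1+\frac1{\Delta_1}\le(1+x_-)(1+x_+)-Lx_-x_+=\frac{\lambda^2-\kappa L}{(\lambda-1)(\lambda-\kappa)} .
\]
In particular, $\lambda^2>\kappa L$. Rearranging, and using that $\lambda_+$ is a root of \eqref{eq:quadratic}, we obtain
\[
\frac{P}{1+\Delta_1}\le P\,\frac{(\kappa+1)\lambda-\kappa(L+1)}{\lambda^2-\kappa L}
=1-\frac{(\lambda-\lambda_+)^2}{\lambda^2-\kappa L}\le1 .
\]
The pair \eqref{eq:extremal} has separation $L-1$, and its matrix $T$ has characteristic polynomial \eqref{eq:quadratic}. So $\lambda=\lambda_+$ and each $x_i\in\{x_-,x_+\}$, which gives equality throughout.
\end{proof}

To bound $F$ from above, we need data that resist all weights at once. The next lemma shows that, for negatively equicorrelated features, rescaling followed by PCA never captures more of their sum than feature selection does.

\begin{lemma}\label{lem:det}
Let $f=(1,\dots,1)^\top/\sqrt d$ and $T=\kappa I_d-\alpha ff^\top$, with $0<\alpha<\kappa$. Let $\Omega$ be any non-negative diagonal matrix. If $u_1,\dots,u_j$ are leading orthonormal eigenvectors of $\Omega T\Omega$, with eigenvalues $\lambda_i>0$, then
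\[
\sum_{i\le j}\frac{(u_i^\top\Omega f)^2}{\lambda_i}\le\frac{j}{\kappa d-\alpha j}.
\]
\end{lemma}
\begin{proof}
Call the sum $R$, and let $U=(u_1,\dots,u_j)$. Since $\kappa\Omega^2=\Omega T\Omega+\alpha(\Omega f)(\Omega f)^\top$, the matrix determinant lemma gives
\[
1+\alpha R=\frac{\det(\kappa U^\top\Omega^2U)}{\det(U^\top\Omega T\Omega U)}.
\]
By Cauchy interlacing, the determinant of a $j$-dimensional compression of a positive semidefinite matrix is largest on a leading eigenspace. Let $J$ index the $j$ largest diagonal entries of $\Omega$, and let $\omega$ be the product of their squares.

Applying the interlacing bound to $\Omega^2$ shows that the numerator is at most $\kappa^j\omega$. Applying it to $\Omega T\Omega$ shows that the denominator is at least the principal minor on $J$, which is $\omega\kappa^{j-1}(\kappa-\alpha j/d)$. Hence $1+\alpha R\le\kappa d/(\kappa d-\alpha j)$, as required.
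\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\Delta>0$, $\kappa>1$ and $1\le r<m$.
\begin{enumerate}
\item[(a)] If $\Delta<\kappa-1$, then $\displaystyle F=\frac{r\Delta}{r+\kappa(m-r)}$.
\item[(b)] If $\Delta>\kappa-1$, then $\displaystyle P\le1+F\le\frac{m-1}{m-r}\,P$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds on $F$.} We use weights common to both clusters and chosen from $\Sigma$ and $\mu\mu^\top$ alone, so they define a rescaling rule. First rescale so that $I\preceq\Sigma\preceq\kappa I$. In case (b), Proposition~\ref{prop:first} gives $1+\Delta_r\ge1+\Delta_1\ge P$.

In case (a) we use a routine averaging argument; related spectral bounds for subset selection appear in \cite{dk}. Let $J$ be a uniformly random set of $r$ features, and put $\pi=r/m$. Let $g=\Sigma^{-1}\mu$, and let $g_J$ agree with $g$ on $J$ and vanish elsewhere. Then $\E g_J=\pi g$ and $\E\|g_J\|^2=\pi\|g\|^2$. Jensen's inequality for the form $\kappa I-\Sigma\succeq0$, together with $\|g\|^2\le\Delta$, gives
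\[
\E\,g_J^\top\Sigma g_J\le\kappa\pi\|g\|^2-\pi^2g^\top(\kappa I-\Sigma)g\le\pi\bigl(\pi+\kappa(1-\pi)\bigr)\Delta .
\]
The features in $J$ have separation at least $2t\,g_J^\top\mu-t^2g_J^\top\Sigma g_J$ for every $t$. With $t=1/(\pi+\kappa(1-\pi))$, the expectation of this is at least $t\pi\Delta=r\Delta/(r+\kappa(m-r))$. Give weight zero to all features outside the best $J$.

\emph{Upper bounds on $F$.} Any pair $(\Sigma,\mu)$ is realised by $S_1=\{\mu+\Sigma^{1/2}\xi:\xi\in\{\pm1\}^m\}$ and $S_2=-S_1$. Here $X=-X$, so every rule gives both clusters the same weight matrix $\Omega$. Thus $\tilde T=\Omega T\Omega$ and $\tilde\mu=\Omega\mu$.

For (a), take $d=m$, $\Sigma=\kappa I-(\kappa-1)ff^\top$ and $\mu=\sqrt\Delta f$. These are parallel pancakes whose normal is spread evenly over the features. Then $T=\kappa I-\alpha ff^\top$ with $\alpha=\kappa-1-\Delta>0$. The bound in Lemma~\ref{lem:det} increases with $j$, so Lemma~\ref{lem:basic}(a) gives
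\[
\frac{\Delta_r(\tilde X)}{1+\Delta_r(\tilde X)}\le\frac{r\Delta}{\kappa m-\alpha r}.
\]
This rearranges to $\Delta_r(\tilde X)\le r\Delta/(r+\kappa(m-r))$.

For (b), write \eqref{eq:extremal} in an eigenbasis of its total covariance, so that this covariance is $\diag(\lambda_+,\lambda_-)$ and the vector $\mu$ is $(\nu_+,\nu_-)$. By Proposition~\ref{prop:first} and Lemma~\ref{lem:basic}(a),
\[
b_+:=\frac{\nu_+^2}{\lambda_+}=1-\frac1P,\qquad b_-:=\frac{\nu_-^2}{\lambda_-}=\frac1P-\frac1L .
\]
Since $L>\kappa>1$, we have $P\ge2\kappa(L+1)/(\kappa+1)^2\ge2L/(L+1)$. This is equivalent to $b_+\ge b_-$.

We now make the first component a feature of its own, and spread the second over $d=m-1$ features:
\[
T=\begin{pmatrix}\lambda_+&0\\0&\kappa I_d-(\kappa-\lambda_-)ff^\top\end{pmatrix},\qquad
\mu=\begin{pmatrix}\nu_+\\ \nu_-f\end{pmatrix}.
\]
On the plane spanned by $e_1$ and $(0,f)$, the pair $(\Sigma,\mu)$ with $\Sigma=T-\mu\mu^\top$ is an isometric copy of \eqref{eq:extremal}. On the orthogonal complement, $\Sigma=\kappa I$. So $X\in\mathcal C(\Delta,\kappa,m)$.

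For every $\Omega$, the matrix $\tilde T$ is block diagonal, and we may choose each leading eigenvector inside one block. The vector $e_1$, if chosen, contributes $b_+$ to the sum in Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:det}, the $j$ vectors chosen from the second block contribute at most
\[
\frac{\nu_-^2\,j}{\kappa d-(\kappa-\lambda_-)j}\le\frac jd\,b_- .
\]
As $b_+\ge b_-$, the whole sum is at most $b_++(r-1)b_-/d$, whether or not $e_1$ is chosen. Therefore
\[
\frac1{1+\Delta_r(\tilde X)}\ge\frac1P-\frac{r-1}{m-1}\cdot\frac1P=\frac{m-r}{(m-1)P}.\qedhere
\]
\end{proof}

Below the threshold, no rescaling rule has a better guarantee than feature selection. For $r=m/2$ it equals $\Delta/(\kappa+1)<1$. Taking $\kappa$ large, we obtain clusters that are arbitrarily well separated, yet keep separation less than $1$ under every rule.

Above the threshold, $1+F=P$ for $r=1$. Extracting up to $m/2$ components improves $1+F$ by less than a factor of two. For fixed $r$ and $m\to\infty$, the guarantee jumps at $\Delta=\kappa-1$ from $0$ to $(\kappa-1)/(\kappa+1)$. As $\Delta\to\infty$, the ratio $P/L$ tends to the Kantorovich constant $4\kappa/(\kappa+1)^2$.

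Finally, consider $B$-regular data with $B>1$. Dividing each feature by its pooled within-cluster standard deviation gives condition number at most $B^2$. Proposition~\ref{prop:first} then yields $1+\Delta_1(\tilde X)\gtrsim\Delta$, whatever the noise ratio. On this class, for $B\ge2$ and the parameters of Theorem~\ref{thm:tight}, the worst-case value of $1+\Delta_r$ for CAFE can thus be improved by a factor of order $(1+\Delta)/(1+\Psi)$, using the same weights in both clusters.

\section{Conclusion}
We have determined, up to constants, the separation that CAFE followed by PCA is guaranteed to retain on regular data with two equal clusters. When the noise ratio is bounded, this guarantee grows with the original separation, which is not true of PCA alone. However, reversing the dispersions costs a power of the separation when few components are kept, and strong cluster-specific noise can remove the separation entirely. Equalising the pooled variances avoids both losses. Correlation between features causes a further loss that no rescaling rule avoids, and Theorem~\ref{thm:optimal} quantifies it.

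The exact value of $F$ above the threshold remains open for $r\ge2$. Our measure of separation concerns cluster means, so it would also be of interest to treat clusters distinguished only by their covariances, and the versions of CAFE based on NMF and ICA.

\end{document}
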